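\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\mm}{\mathbb{M}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title[Maximum entropy estimator for HMMs: a short proof]{Maximum entropy estimator for hidden Markov models: a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short and self-contained proof of the theorem of Hu, Wang and Wu on the maximum entropy estimator (MEE) of a hidden Markov model (HMM): strong consistency, asymptotic normality from any initial distribution, and an explicit bound on the asymptotic covariance by the 2-dimensional Fisher information. One application of the Cauchy--Schwarz inequality solves the Poisson equation, and this yields the ergodicity, the Gaussian limit of the score and the covariance bound. The estimator is then located by comparing two values of the criterion. We use no central limit theorem for Markov chains or martingales and no ergodic theorem in a Banach space. The original formula for the limiting covariance rests on the information identity, which we show does not follow from the stated assumptions. We obtain the limit law whether or not that identity holds.
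\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
In a hidden Markov model one sees only the second coordinate of a process $Z_k=(X_k,Y_k)$, $k\ge0$, built as follows.
\begin{itemize}
\item The hidden states $X_k$ form a Markov chain on $\mm=\{1,\dots,m\}$ with transition matrix $P_\theta=(p_{ij}(\theta))$.
\item Given all the hidden states, the signals $Y_k\in S$ are independent, and $Y_k$ has law $q_{\beta_i(\theta)}$ when $X_k=i$. Here $q_\beta=q_\beta(y)\sigma(dy)$, $\beta\in\bar O$, is a family of probability measures, and $O\subset\rr^d$ is open and bounded.
\end{itemize}
The unknown $\theta$ lies in the closure $\Theta$ of a bounded open set $\Theta^0\subset\rr^M$.

The maximum likelihood estimator was studied by Baum and Petrie \cite{BP} (1966) for finite $S$, and for general signals by Leroux \cite{Leroux} (1992) and by Bickel, Ritov and Ryd\'en \cite{BRR} (1998). Cheaper estimators use only short stretches of the data. Ryd\'en \cite{Ryden} (1994) proved consistency and asymptotic normality for the product of the likelihoods of disjoint blocks. Chen, Huang and Wang \cite{CHW} (2016) did so for a regularized product over consecutive pairs.

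Hu, Wang and Wu \cite{HWW} (2023) use consecutive pairs without regularization. Let $Q_t$ be the stationary density of $(Y_0,Y_1)$ under the parameter $t$. Their maximum entropy estimator is
\begin{equation}\label{MEE}
\hat\theta_n\in\operatorname*{arg\,max}_{t\in\Theta}\ \frac1n\sum_{k=1}^n\log Q_t(Y_{k-1},Y_k).
\end{equation}
Their main result \cite[Theorems 4.1 and 4.2]{HWW} says that $\hat\theta_n$ is strongly consistent and asymptotically normal, with a covariance bounded by an explicit multiple of the inverse Fisher information $I_2(\theta)^{-1}$ of one pair.

\subsection{Motivation}
The proof in \cite{HWW} calls on Doeblin's theorem, the ergodic theorem in the Banach space $C(\Theta)$, the central limit theorem (CLT) for Markov chains on general state spaces \cite{MT}, and a contraction inequality of Del Moral, Ledoux and Miclo \cite{DLM}. It also has to control and invert the empirical Hessian at a random point. Since there are only $m$ hidden states and $Q_t$ is a finite mixture, one expects a direct argument.

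\subsection{Objective}
We give such an argument. It rests on two elementary facts.
\begin{enumerate}
\item Doeblin's minorization and Cauchy--Schwarz solve the Poisson equation in $L^2$, with exactly the constant of \cite{HWW}. Solving it once gives the asymptotic variance and its bound. Solving it a second time gives the Gaussian limit, for all initial distributions at once.
\item The inequalities $|\nabla F|\le GF$ and $\|\nabla^2F\|\le G^2F$ are preserved when positive functions $F$ are added. This gives a dominated Taylor expansion of $\log Q_t$ at $\theta$, and it only remains to complete a square.
\end{enumerate}

One point of the statement needs a correction. Equation (4.7) of \cite{HWW} asserts, without proof, that $J:=-\int\nabla^2\log Q_\theta\,dQ_\theta$ equals $I_2(\theta)$. This information identity is true in the usual models, but the stated assumptions do not imply it, and without it the printed covariance can be wrong (Example \ref{ex}). We therefore prove the theorem with $J$ in the limit law. This is the printed formula whenever the identity holds, and the explicit covariance bound is valid in every case.

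\subsection{Organization}
Section 2 gives the assumptions and the identifiability, and Section 3 the limit theorems for the empirical distribution of pairs. The two theorems on the MEE are proved in Section 4. Section 5 compares the proof with the earlier one and gives the sources of its ideas. The Appendix, which the proof does not use, discusses the information identity.

\section{Assumptions and identifiability}

\subsection{Notations}
The true parameter is $\theta$, and $t$ is a running point of $\Theta$. A measure and its density have the same name, and $\lambda(f)=\int f\,d\lambda$. The 2-dimensional empirical distribution is
$$L_n=\frac1n\sum_{k=1}^n\delta_{(Y_{k-1},Y_k)}.$$
For a function $f$ on $S^2$ we put $f_k=f(Y_{k-1},Y_k)$. The law of $(Z_k)$ when $X_0\sim\nu$ is $\pp_{\theta,\nu}$. Inequalities between symmetric matrices are in the sense of quadratic forms, and $\|\cdot\|$ is the operator norm.

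\subsection{Assumptions}
We keep the assumptions of \cite{HWW} and their numbering. The first four are always in force.
\begin{itemize}
\item[\bf(H0)] The map $t\mapsto(P_t,\beta_1(t),\dots,\beta_m(t))$ is continuous and one-to-one on $\Theta$, each $\beta_i(t)$ lies in $\bar O$, and $\beta\mapsto q_\beta$ is weakly continuous.
\item[\bf(H1)] For some $n_0\ge1$, $\kappa>0$ and some strictly positive probability $\nu_0$ on $\mm$, we have $P_t^{n_0}(i,j)\ge\kappa\nu_0(j)$ for all $t,i,j$.
\item[\bf(H2)] The states are ordered by their signal parameters: if $t,t'\in\Theta$ and a permutation $\tau$ satisfy $\beta_{\tau(i)}(t)=\beta_i(t')$ for all $i$, then $\tau$ is the identity. In particular $\beta_1(t),\dots,\beta_m(t)$ are distinct.
\item[\bf(H3)] A probability $\sum_{i=1}^mc_i\delta_{\beta_i}$ on $\bar O$ is determined by the mixture $\sum_{i=1}^mc_iq_{\beta_i}$.
\end{itemize}

\begin{rem}
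The arguments $t,t'$ are not displayed in (H2) of \cite{HWW}. We have written the condition as it is used in the proof of Proposition 2.1 there. If $\Theta$ contained two relabellings of one model, no estimator could be consistent.
\end{rem}

By (H1), $P_t$ is irreducible, so its invariant row vectors are the multiples of one strictly positive probability $\mu_t$. Let $E$ be the matrix of ones. Then $\mu_t$ is the only solution of $\mu(\mathrm{Id}-P_t+E)=(1,\dots,1)$, because summing the coordinates shows that a solution has mass one and is therefore invariant. By Cramer's rule, $\mu_t$ is continuous, or $C^2$, whenever $P_t$ is.

We write $\pp=\pp_{\theta,\mu_\theta}$, with expectation $\ee$. The density
\begin{equation}\label{dens}
d\pp_{\theta,\nu}/d\pp=\nu(X_0)/\mu_\theta(X_0)
\end{equation}
is bounded. In particular it suffices to prove almost sure statements under $\pp$.

\subsection{The 2-dimensional distribution}
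The density of a stationary pair is
$$Q_t=\sum_{i,j}w_{ij}(t)F_{ij}(t),\qquad w_{ij}(t)=\mu_t(i)p_{ij}(t),\quad F_{ij}(t)=q_{\beta_i(t)}\otimes q_{\beta_j(t)}.$$

\begin{prop}[Identifiability]\label{iden}
If $Q_t=Q_\theta$ as measures, then $t=\theta$.
\end{prop}

\begin{proof}
Applying (H3) and then (H2) to the first marginals gives $\beta_i(t)=\beta_i(\theta)=:\beta_i$. The measures $q_{\beta_i}$ are linearly independent. Indeed $\sum a_iq_{\beta_i}=0$ forces $\sum a_i=0$, and then (H3), with the weights $1/m$ and $1/m+\eps a_i$ for small $\eps$, gives $a=0$. Their tensor products are thus independent too, so $w_{ij}(t)=w_{ij}(\theta)$. Normalizing the rows gives $P_t=P_\theta$, and (H0) concludes.
\end{proof}

\section{Limit theorems for the 2-dimensional empirical distribution}

\subsection{The Poisson equation}
Under $\pp$, $(Z_k)$ is a stationary Markov chain. Let $\pi$ be the law of $Z_0$ and $\|\cdot\|_p$ the norm of $L^p(\pi)$. The transition operator is
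$$Tg(i,y)=\sum_jp_{ij}(\theta)\int g(j,y')\,q_{\beta_j(\theta)}(dy').$$
It is a contraction of each $L^p(\pi)$. If $g\in L^1(\pi)$, then $Tg$ depends only on $i$ and so is bounded. Put
$$\Lambda=\frac{n_0}{1-\sqrt{1-\kappa}}.$$

\begin{lem}\label{poisson}
If $g\in L^2(\pi)$ and $\pi(g)=0$, then $\sum_{k\ge0}\|T^kg\|_2\le\Lambda\|g\|_2$. Hence $Ug:=\sum_{k\ge0}T^kg$ solves $Ug=g+TUg$.
\end{lem}

\begin{proof}
In the kernel $T^{n_0}$, replace $P_\theta^{n_0}(i,j)$ by $P_\theta^{n_0}(i,j)-\kappa\nu_0(j)$. This gives a kernel $R$ of mass $1-\kappa$ with $0\le R\le T^{n_0}$. The function $T^{n_0}g$ is centered and differs from $Rg$ by a constant. So, by Cauchy--Schwarz,
$$\|T^{n_0}g\|_2^2\le\|Rg\|_2^2\le(1-\kappa)\,\pi\big(R(g^2)\big)\le(1-\kappa)\|g\|_2^2.$$
Thus $\|T^kg\|_2\le(1-\kappa)^{\lfloor k/n_0\rfloor/2}\|g\|_2$, and we sum over $k$.
\end{proof}

\subsection{Law of large numbers}

\begin{lem}\label{lln}
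{\rm(a)} If $f\in L^1(Q_\theta)$, then $L_n(f)\to Q_\theta(f)$ a.s.

{\rm(b)} Let $V\subset\rr^M$, and let $f^t(y,y')$ be continuous in $t\in V$, with $\sup_t|f^t|\in L^1(Q_\theta)$. Almost surely, for all sequences $n_k\to\infty$ and $t_k\to t$ in $V$,
$$\limsup_kL_{n_k}(f^{t_k})\le Q_\theta(f^t).$$
\end{lem}

\begin{proof}
(a) By Birkhoff's theorem it suffices to show that a shift-invariant event $A$ is trivial. The Markov property gives $\pp(A\mid Z_0,\dots,Z_k)=b(Z_k)$ for one bounded function $b$, with $Tb=b$. By Lemma \ref{poisson} applied to $b-\pi(b)$, $b$ is constant. So $A$ is independent of every $(Z_0,\dots,Z_k)$, hence of itself.

(b) Almost surely, (a) holds for all the functions $\sup_{t'\in N\cap V}f^{t'}$, where $N$ is an open ball meeting $V$ with rational center and radius. The upper limit is then at most $Q_\theta(\sup_{t'\in N\cap V}f^{t'})$ for each such $N\ni t$. Shrink $N$ to $t$ and use dominated convergence.
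\end{proof}

\subsection{Gaussian limit and its variance}

\begin{lem}\label{clt}
Let $f\in L^2(Q_\theta)$ be real with $Q_\theta(f)=0$. Then
$$0\le\Gamma(f):=\ee f_1^2+2\sum_{k\ge2}\ee f_1f_k\le(1+2\Lambda)\,Q_\theta(f^2),$$
and $\ee_{\theta,\nu}\exp(\ii\sqrt n\,L_n(f))\to e^{-\Gamma(f)/2}$ for every $\nu$.
\end{lem}

\begin{proof}
{\bf Step 1: the variance.} Define $g(Z_0)=\ee[f_1\mid Z_0]$, $u=Ug$ and
$$D_k=f_k+u(Z_k)-u(Z_{k-1}).$$
The equation $u=g+Tu$ says that $u(Z_0)=\ee[f_1+u(Z_1)\mid Z_0]$. Hence $\ee[D_1\mid Z_0]=0$ and, by stationarity,
$$\ee D_1^2=\ee\big(f_1+u(Z_1)\big)^2-\ee\,u(Z_0)^2=\ee f_1^2+2\,\ee f_1u(Z_1).$$
The right side is $\Gamma(f)$, because $u(Z_1)=\sum_{k\ge2}\ee[f_k\mid Z_0,Z_1]$, with absolute convergence in $L^2$. It is at most $(1+2\Lambda)\ee f_1^2$, because $\|u\|_2\le\Lambda\|g\|_2\le\Lambda(\ee f_1^2)^{1/2}$.

{\bf Step 2: the limit.} Write $\Gamma=\Gamma(f)$ and $\ee[D_1^2\mid Z_0]=\Gamma+\tilde g(Z_0)$. The function $\tilde g$ is integrable and centered, so $T\tilde g$ is bounded and centered. Therefore $v=\tilde g+UT\tilde g\in L^1(\pi)$ solves $v=\tilde g+Tv$.

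Consider the contractions of the complex space $L^1(\pi)$ given by
$$T_\eps\phi(Z_0)=\ee\big[e^{\ii\eps D_1}\phi(Z_1)\mid Z_0\big].$$
Since $|e^{\ii x}-1-\ii x+x^2/2|\le\min(x^2,|x|^3)$, dominated convergence gives, in $L^1(\pi)$ as $\eps\to0$,
$$T_\eps1=1-\tfrac{\eps^2}2(\Gamma+\tilde g)+o(\eps^2),\qquad T_\eps v=Tv+o(1).$$
So $\phi_\eps=1-\frac{\eps^2}2v$ is almost an eigenfunction:
$$T_\eps\phi_\eps=1-\tfrac{\eps^2}2(\Gamma+v)+o(\eps^2)=e^{-\eps^2\Gamma/2}\phi_\eps+o(\eps^2).$$
Take $\eps=n^{-1/2}$ and iterate $n$ times. As $T_\eps$ is a contraction and $\Gamma\ge0$, the errors add up to at most $n\,o(1/n)$. As $\phi_\eps\to1$ in $L^1(\pi)$, we obtain
$$\ee\big[e^{\ii(D_1+\dots+D_n)/\sqrt n}\mid Z_0\big]=T_\eps^n1(Z_0)\longrightarrow e^{-\Gamma/2}\quad\text{in }L^1(\pp).$$
Replacing each $D_k$ by $f_k$ changes the left side by at most $2\|u\|_1/\sqrt n$ in $L^1(\pp)$. Finally, multiply by the density \eqref{dens} and take expectations.
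\end{proof}

\section{Strong consistency and asymptotic normality of the MEE}

\subsection{Strong consistency}
The next assumption of \cite{HWW} is
\begin{itemize}
\item[\bf(H4)] The measures $q_\beta$, $\beta\in\bar O$, are equivalent, $q_\beta(y)$ is continuous in $\beta$ for $\sigma$-a.e.\ $y$, and $\sup_{\beta'}|\log(q_\beta/q_{\beta'})|\in L^1(q_\beta)$ for each $\beta$.
\end{itemize}
After removing from $S$ a set that is null for every $q_\beta$, we may suppose that $q_\beta(y)$ is positive and continuous in $\beta$ for all $y$. The maximum in \eqref{MEE} is then attained, and $\hat\theta_n$ is any measurable maximizer. Equivalently, $\hat\theta_n$ maximizes $L_n(\ell_t)$, where
$$\ell_t=\log(Q_t/Q_\theta).$$

\begin{thm}[Strong consistency]\label{sc}
Under {\rm(H0)--(H4)}, $\hat\theta_n\to\theta$ $\pp_{\theta,\nu}$-a.s., for every $\theta\in\Theta$ and every $\nu$.
\end{thm}

\begin{proof}
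By (H4) and the triangle inequality, $\rho=\sup_{\beta',\beta''}\log(q_{\beta'}/q_{\beta''})$ is integrable for every $q_\beta$. Both $Q_t$ and $Q_\theta$ are averages of products $q_{\beta'}\otimes q_{\beta''}$, so $|\ell_t(y,y')|\le\rho(y)+\rho(y')$. Thus Lemma \ref{lln}(b) applies to $(\ell_t)_{t\in\Theta}$. Moreover, since $Q_\theta(e^{\ell_t})=1$,
\begin{equation}\label{gibbs}
-Q_\theta(\ell_t)=Q_\theta(e^{\ell_t}-1-\ell_t)\ge0,
\end{equation}
with equality only if $Q_t=Q_\theta$, that is, only if $t=\theta$ (Proposition \ref{iden}).

Now $L_n(\ell_{\hat\theta_n})\ge L_n(\ell_\theta)=0$. So almost surely every limit point $t$ of $(\hat\theta_n)$ has $Q_\theta(\ell_t)\ge0$, and therefore equals $\theta$. As $\Theta$ is compact, the theorem follows.
\end{proof}

\subsection{Central limit theorem for the MEE}
The last assumption is
\begin{itemize}
\item[\bf(H5)] The maps $p_{ij}:\Theta^0\to[0,1]$ and $\beta_i:\Theta^0\to O$ are $C^2$, and so is $\beta\mapsto q_\beta(y)$ on $O$ for $\sigma$-a.e.\ $y$. For every compact $K\subset O$ and every $\beta\in O$,
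$$\sup_{\beta'\in K}|\nabla\log q_{\beta'}|\in L^2(q_\beta),\qquad\sup_{\beta'\in K}\|\nabla^2\log q_{\beta'}\|\in L^1(q_\beta).$$
\end{itemize}
That $\beta_i$ maps $\Theta^0$ into $O$ is implicit in \cite{HWW}, where these bounds are applied at and around $\beta_i(\theta)$. We again discard the exceptional $y$. All derivatives are taken in the parameter.

\begin{defn}
For $\theta\in\Theta^0$, let $s$ and $H$ be the gradient and the Hessian of $t\mapsto\log Q_t$ at $\theta$. Put
$$I_2=Q_\theta(ss^\top),\qquad J=-Q_\theta(H),\qquad\Gamma_\theta=\ee\,s_1s_1^\top+\sum_{k\ge2}\ee\big(s_1s_k^\top+s_ks_1^\top\big).$$
The matrix $I_2=I_2(\theta)$ is the 2-dimensional Fisher information. The proof below shows that these matrices exist and that $s$ is centered, so the terms of $\Gamma_\theta$ are covariances.
\end{defn}

\begin{thm}[Asymptotic normality]\label{main}
Assume {\rm(H0)--(H5)}. Let $\theta\in\Theta^0$ be such that $I_2$ is invertible. Then $J\ge I_2$ and, under $\pp_{\theta,\nu}$ for every $\nu$,
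\begin{equation}\label{limit}
\sqrt n\,(\hat\theta_n-\theta)\xrightarrow{\ \mathcal L\ }\NN\big(0,\,J^{-1}\Gamma_\theta J^{-1}\big).
\end{equation}
Both $J^{-1}\Gamma_\theta J^{-1}$ and $I_2^{-1}\Gamma_\theta I_2^{-1}$ are bounded above by
\begin{equation}\label{bound}
\Big(1+\frac{2n_0}{1-\sqrt{1-\kappa}}\Big)I_2^{-1}.
\end{equation}
Finally, $J=I_2$ if and only if
\begin{equation}\label{info}
\int_{S^2}\nabla^2Q_\theta\,d\sigma\,d\sigma=0,
\end{equation}
and the limit is then $\NN(0,I_2^{-1}\Gamma_\theta I_2^{-1})$.
\end{thm}

Condition \eqref{info} says that $\int Q_t\,d\sigma\,d\sigma=1$ may be differentiated twice under the integral sign. The proof of the theorem needs one estimate.

\begin{lem}\label{taylor}
We have $|s|\in L^2(Q_\theta)$. There are a closed ball $V\subset\Theta^0$ centered at $\theta$ and a function $B\in L^1(Q_\theta)$ such that
$$|\ell_t-h\cdot s|\le|h|^2B\qquad\text{for all }t=\theta+h\in V.$$
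\end{lem}

\begin{proof}
Let $A_t$ be the sum of the terms $w_{ij}(t)F_{ij}(t)$ for which $w_{ij}(\theta)>0$, so that $A_\theta=Q_\theta$. Choose $V$ so small that these weights stay positive on it. With $K=\bigcup_i\beta_i(V)$, put
$$\gamma=1+\sup_{\beta\in K}|\nabla\log q_\beta|+\sup_{\beta\in K}\|\nabla^2\log q_\beta\|^{1/2},\qquad G(y,y')=C\big(\gamma(y)+\gamma(y')\big).$$
By (H5), $G\in L^2(Q_\theta)$. For a large constant $C$, the chain rule shows that each $F_{ij}$ and each term of $A_t$ satisfies
\begin{equation}\label{cone}
|\nabla F|\le GF,\qquad\|\nabla^2F\|\le G^2F\qquad\text{on }V.
\end{equation}
By addition, $A_t$ satisfies \eqref{cone} too. Hence $|\nabla\log A_t|\le G$ and $\|\nabla^2\log A_t\|\le2G^2$. If no weight vanishes at $\theta$, then $Q_t=A_t$, and Taylor's formula gives the lemma with $B=G^2$.

A weight that vanishes at $\theta$ has a minimum there, so it is at most $C'|h|^2$ on $V$. Put $W=C'\sum_{i,j}F_{ij}(\theta)/Q_\theta$, and note that $Q_\theta(W)=C'm^2$. By \eqref{cone}, $F_{ij}(t)\le e^{|h|G}F_{ij}(\theta)$ and $A_t\ge e^{-|h|G}Q_\theta$. Using $2x\le1+x^2$, we get
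$$1\le\frac{Q_t}{A_t}\le1+|h|^2We^{2|h|G}\le e^{|h|^2G^2}\big(1+e|h|^2W\big)\le e^{|h|^2(G^2+eW)}.$$
So $s=\nabla\log A_\theta$, and the lemma holds with $B=2G^2+eW$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $t=\theta+h\in V$, define $r_t$ by
\begin{equation}\label{expand}
\ell_t=h\cdot s+\tfrac12h^\top Hh+|h|^2r_t,\qquad r_\theta=0.
\end{equation}
Since $\ell_t$ is $C^2$ in $t$, $r_t$ is continuous in $t$. Letting $h\to0$ in Lemma \ref{taylor} gives $\|H\|\le2B$, and hence $|r_t|\le2B$.

{\bf Step 1: integrate \eqref{expand} against $Q_\theta$.} By \eqref{gibbs} and dominated convergence,
$$0\le Q_\theta(e^{\ell_t}-1-\ell_t)=-h\cdot Q_\theta(s)+\tfrac12h^\top Jh+o(|h|^2).$$
This forces $Q_\theta(s)=0$. Take $h=\eps z$, divide by $\eps^2$ and let $\eps\to0$. Fatou's lemma gives $Q_\theta((z\cdot s)^2)\le z^\top Jz$. Thus $J\ge I_2$, and $|h|_J=(h^\top Jh)^{1/2}$ is a norm.

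{\bf Step 2: integrate \eqref{expand} against $L_n$.} Put $a_n=J^{-1}L_n(s)$. By Lemma \ref{lln}, almost surely $a_n\to0$, $L_n(H)\to-J$, and $L_n(|r_{t_n}|)\to0$ for every sequence $t_n\to\theta$. So almost surely, for every sequence $h_n\to0$,
$$2L_n(\ell_{\theta+h_n})=|a_n|_J^2-|h_n-a_n|_J^2+o(|h_n|_J^2).$$
We apply this to $h_n=\hat\theta_n-\theta$, which tends to $0$ by Theorem \ref{sc}, and also to the sequence $a_n$. For large $n$ we have $\theta+a_n\in\Theta$, so the criterion at $\hat\theta_n$ is at least its value at $\theta+a_n$. Therefore
$$|h_n-a_n|_J^2\le o(1)\big(|h_n|_J^2+|a_n|_J^2\big)\le o(1)\big(2|h_n-a_n|_J^2+3|a_n|_J^2\big),$$
that is,
\begin{equation}\label{linear}
\hat\theta_n-\theta=a_n+o(|a_n|)\qquad\text{a.s.}
\end{equation}

{\bf Step 3: conclusion.} Apply Lemma \ref{clt} to $f=z\cdot s$, $z\in\rr^M$, for which $\Gamma(f)=z^\top\Gamma_\theta z$. By L\'evy's continuity theorem, $\sqrt n\,L_n(s)$ converges in law to $\NN(0,\Gamma_\theta)$ under $\pp_{\theta,\nu}$. With \eqref{linear} and Slutsky's lemma this proves \eqref{limit}.

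Lemma \ref{clt} also gives $\Gamma_\theta\le(1+2\Lambda)I_2\le(1+2\Lambda)J$. Multiplying on both sides by $I_2^{-1}$, or by $J^{-1}$, and using $J^{-1}\le I_2^{-1}$, we get the two bounds \eqref{bound}. The last assertion follows by integrating $H+ss^\top=\nabla^2Q_\theta/Q_\theta$ against $Q_\theta$.
\end{proof}

\section{Comparison with the earlier proof}

The works \cite{Ryden,CHW} concern neighbouring estimators, and the only earlier proof we know under (H0)--(H5) is that of \cite{HWW}. The simplifications are the following.
\begin{enumerate}
\item Consistency needs only the scalar ergodic theorem. The integrability argument in the appendix of \cite{HWW} becomes the inequality $|\ell_t|\le\rho(y)+\rho(y')$.
\item Doeblin's theorem, the Markov chain CLT and the inequality of \cite{DLM} are replaced by Lemmas \ref{poisson} and \ref{clt}, which are proved in full. The covariance bound needs no separate argument, since it is read off from the identity that computes the variance. The usual short route to the Markov chain CLT (see \cite{SV}) still quotes a martingale CLT, which we do not need.
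\item The likelihood equation is not used, and the empirical Hessian appears only at $\theta$. No random matrix is inverted, and the linearization \eqref{linear} holds almost surely. The domination and the centering of the score, which \cite{HWW} asserts, are proved here, also when some transition probabilities vanish.
\end{enumerate}

Most of the individual devices are classical. The use of linear independence and of product mixtures for identifiability goes back to Yakowitz and Spragins \cite{YS} and Teicher \cite{Teicher}; see \cite{Leroux} for HMMs. The contraction in Lemma \ref{poisson} is a special case of those in \cite{DLM,SV}. Lemma \ref{lln}(b) and its use for consistency are Wald's argument \cite{Wald}. In Lemma \ref{clt}, the differences $D_k$ are Gordin's \cite{Gordin}, the operators $T_\eps$ are those of Nagaev's method \cite{Nagaev}, and $\phi_\eps$ is a perturbed test function in the sense of Papanicolaou, Stroock and Varadhan \cite{PSV}, used in place of spectral perturbation theory. Comparing two values of the criterion after completing the square follows Pollard \cite[Chapter VII]{Pollard}. What we add is their combination, the estimate of Lemma \ref{taylor}, and the correction explained in the Appendix.

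\section{Appendix: the information identity}

\subsection{A sufficient condition}
If the first moment bound in (H5) holds locally uniformly in $\beta$, then Theorem 4.2 of \cite{HWW} is true exactly as printed.

\begin{prop}\label{suff}
Assume {\rm(H0)--(H5)}, and suppose that for each compact $K\subset O$,
$$C_K:=\sup_{\beta\in K}\int\sup_{\beta'\in K}|\nabla\log q_{\beta'}|^2\,dq_\beta<\infty.$$
Then \eqref{info} holds at every $\theta\in\Theta^0$.
\end{prop}

This covers finite $S$. It also covers the Gaussian and Poisson examples of \cite{HWW}, where the inner supremum is bounded by a polynomial in $|y|$ and the moments of $q_\beta$ are locally bounded.

\begin{proof}
Fix a closed ball $K\subset O$ with center $\beta$, and a unit vector $z$. Let $l_\eps=\log(q_{\beta+\eps z}/q_\beta)$, with derivatives $l',l''$ at $\eps=0$. For small $\eps$ we have $|l_\eps|\le|\eps|\eta$, where $\eta=\sup_{\beta'\in K}|\nabla\log q_{\beta'}|$. By (H5) and dominated convergence,
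$$0\le q_\beta(e^{l_\eps}-1-l_\eps)=-q_\beta(l_\eps)=-\eps\,q_\beta(l')-\tfrac{\eps^2}2q_\beta(l'')+o(\eps^2).$$
So $q_\beta(l')=0$. Fix $c>0$ and split the first integral along $A=\{|\eps|\eta>c\}$. Off $A$ the integrand is at most $e^c\eps^2\eta^2$, so this part equals $\frac{\eps^2}2q_\beta(l'^2)+o(\eps^2)$. The part over $A$ is nonnegative and, by Markov's inequality, at most
$$q_{\beta+\eps z}(A)+q_\beta(|\eps|\eta1_A)\le C_K\eps^2(c^{-2}+c^{-1}).$$
Divide by $\eps^2$, let $\eps\to0$ and then $c\to\infty$. This gives $q_\beta(l''+l'^2)=0$. Thus $\int\nabla q_\beta\,d\sigma=0$ and $\int\nabla^2q_\beta\,d\sigma=0$. By the product rule, $\int\nabla^2Q_\theta\,d\sigma\,d\sigma=\sum_{i,j}\nabla^2w_{ij}(\theta)=0$.
\end{proof}

\subsection{A counterexample}
The identity can fail when a mass of order $\beta^2$ escapes to infinity as $\beta\to0$. This kind of obstruction is familiar from Le Cam's differentiability in quadratic mean; see \cite{PollardDQM}.

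\begin{example}\label{ex}
Let $\varphi$ be the standard normal density and $O=(-\frac12,\frac12)$. Put $q_\beta=a_\beta+b_\beta$, where
$$a_\beta(y)=(1-\beta^2)\varphi(y-\beta),\qquad b_\beta(y)=\beta^2\varphi(y-1/\beta),\qquad b_0=0.$$
Take $m=2$, $p_{ij}=\frac12$, $\Theta=[-\frac18,\frac18]$, $\beta_1(t)=t$ and $\beta_2(t)=\frac14$.

\emph{The assumptions hold.} For each $y$, $b_\beta(y)$ is $C^\infty$ in $\beta$, with all derivatives zero at $\beta=0$. Conditions (H0)--(H2) are clear. Translates of $\varphi$ are linearly independent, and $|1/\beta|\ge2$ on $\bar O\setminus\{0\}$. Hence $\sum c_iq_{\beta_i}$ determines $\sum c_i(1-\beta_i^2)\delta_{\beta_i}$, which gives (H3). For $k=1,2$ and $\beta\ne0$, differentiation gives
$$|\partial_\beta^ka_\beta|\le C(1+|y|)^ka_\beta,\qquad|\partial_\beta^kb_\beta|\le C(|y|+1/|\beta|)^{3k}b_\beta.$$
If $|\beta y|\ge\frac14$, then $1/|\beta|\le4|y|$. Otherwise $b_\beta/a_\beta\le Ce^{-1/(4\beta^2)}$, which absorbs every power of $1/|\beta|$. So $|\partial_\beta^kq_\beta|\le C'(1+|y|)^{3k}q_\beta$ on all of $\bar O$. Each $q_\beta$ has moments of all orders, and (H4) and (H5) follow.

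Here $Q_t=\bar q_t\otimes\bar q_t$ with $\bar q_t=\frac12(q_t+q_{1/4})$, and under $\pp$ the signals are i.i.d. The function $\partial_tq_t$ is a nontrivial combination, with polynomial coefficients, of distinct translates of $\varphi$, so it is not identically zero. Hence $I_2(t)>0$ for every $t\in\Theta^0$.

\emph{The printed covariance is wrong at $\theta=0$.} The score has the form $\psi(y)+\psi(y')$ with $\psi$ centered, so $\Gamma_0=2I_2$. At $\beta=0$ we have $\partial_\beta q_\beta=y\varphi$ and $\partial^2_\beta q_\beta=(y^2-3)\varphi$. Therefore $\int\nabla^2Q_0\,dy\,dy'=-2$ and $J=I_2+2$. By Theorem \ref{main}, the limiting variance of $\sqrt n\,\hat\theta_n$ is
$$\frac{2I_2}{(I_2+2)^2}<\frac2{I_2}=I_2^{-1}\Gamma_0I_2^{-1}.$$
Thus $J$ cannot be replaced by $I_2$ in \eqref{limit} under (H0)--(H5) alone.
\end{example}

\begin{thebibliography}{99}

\bibitem{BP} L.~E. Baum and T.~Petrie, Statistical inference for probabilistic functions of finite state Markov chains, \emph{Ann. Math. Statist.} 37 (1966), 1554--1563.

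\bibitem{BRR} P.~J. Bickel, Y.~Ritov and T.~Ryd\'en, Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models, \emph{Ann. Statist.} 26 (1998), 1614--1635.

\bibitem{CHW} J.~Chen, Y.~Huang and P.~Wang, Composite likelihood under hidden Markov model, \emph{Statist. Sinica} 26 (2016), 1569--1586.

\bibitem{DLM} P.~Del Moral, M.~Ledoux and L.~Miclo, On contraction properties of Markov kernels, \emph{Probab. Theory Related Fields} 126 (2003), 395--420.

\bibitem{Gordin} M.~I. Gordin, The central limit theorem for stationary processes, \emph{Soviet Math. Dokl.} 10 (1969), 1174--1176.

\bibitem{HWW} S.~Hu, X.~Wang and L.~Wu, Maximum entropy estimator for hidden Markov models: reduction to dimension 2, arXiv:2303.08718 (2023).

\bibitem{Leroux} B.~G. Leroux, Maximum-likelihood estimation for hidden Markov models, \emph{Stochastic Process. Appl.} 40 (1992), 127--143.

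\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{Nagaev} S.~V. Nagaev, Some limit theorems for stationary Markov chains, \emph{Theory Probab. Appl.} 2 (1957), 378--406.

\bibitem{PSV} G.~C. Papanicolaou, D.~Stroock and S.~R.~S. Varadhan, Martingale approach to some limit theorems, in \emph{Papers from the Duke Turbulence Conference}, Duke Univ. Math. Ser. III, 1977.

\bibitem{Pollard} D.~Pollard, \emph{Convergence of Stochastic Processes}, Springer, 1984.

\bibitem{PollardDQM} D.~Pollard, Another look at differentiability in quadratic mean, in \emph{Festschrift for Lucien Le Cam}, Springer, 1997, 305--314.

\bibitem{Ryden} T.~Ryd\'en, Consistent and asymptotically normal parameter estimates for hidden Markov models, \emph{Ann. Statist.} 22 (1994), 1884--1895.

\bibitem{SV} S.~Sethuraman and S.~R.~S. Varadhan, A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains, \emph{Electron. J. Probab.} 10 (2005), 1221--1235; arXiv:math/0404231.

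\bibitem{Teicher} H.~Teicher, Identifiability of mixtures of product measures, \emph{Ann. Math. Statist.} 38 (1967), 1300--1302.

\bibitem{Wald} A.~Wald, Note on the consistency of the maximum likelihood estimate, \emph{Ann. Math. Statist.} 20 (1949), 595--601.

\bibitem{YS} S.~J. Yakowitz and J.~D. Spragins, On the identifiability of finite mixtures, \emph{Ann. Math. Statist.} 39 (1968), 209--214.

\end{thebibliography}

\end{document}
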